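# The Error Threshold of Agnostic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the agnostic clustering model of Balcan, Röglin, and Teng, a $k$-median instance has the $(1+\alpha,\epsilon)$-property once an unknown $\nu$ fraction of its points is removed. The task is to list a few clusterings so that every possible target is close to one of them. We determine how accurate a short list can be. For fixed $\nu\le 1/3$ and fixed $\alpha,\epsilon$ with $\epsilon+\epsilon/\alpha\le1$, the best error attainable by lists of length polynomial in $k$ is

$$2\nu-2\nu^2+\nu^3+\Theta(\epsilon+\epsilon/\alpha).$$

Below this window, $2^{\Omega(k)}$ clusterings are necessary. Above it, $O(\log k)$ suffice and can be found in randomized polynomial time. We also determine the threshold when the listed clusterings may have $\lambda k$ clusters, for every fixed $\lambda\ge1$.

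## 1 Introduction

Objectives such as $k$-median are often optimized as a substitute for finding an unknown correct clustering. Balcan, Blum, and Gupta [3] studied the assumption that justifies this practice: every $(1+\alpha)$-approximate solution is $\epsilon$-close to the target. Balcan, Röglin, and Teng [5] asked that the assumption hold only after the deletion of $\nu n$ outliers. Different deletions can point to different targets, so an algorithm in their model returns a list of clusterings.

The distances say nothing about the labels of the outliers, so the natural goal is error close to $\nu$. This goal is met in [5, Theorem 9], which gives error $\nu+\epsilon$ when all target clusters have somewhat more than $3\nu n$ points. For smaller clusters the guarantees weaken. Put $b=\nu+(6+10/\alpha)\epsilon$. If a $\beta$ fraction of the points lie in clusters smaller than $2bn$, a list of length $k$ achieves error $2b+\beta$ [5, Theorem 11]. Without size restrictions, a short list achieves error $9\sqrt{b\log(k/b)}$ [5, Theorem 16], and better bounds and efficient algorithms are left open. The only lower bound there is a list length of $\Omega(k)$ for error at most $(1-\nu)/k$.

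How far can the error be reduced if we accept any list of polynomial length? The factor 2 in $2b$ comes from adding up two sets of bad points, and one might expect a finer analysis to remove it. We show that it cannot be removed as $\nu\to0$, and we find the exact dependence on $\nu$ for all $\nu\le1/3$.

**Perspective:** Measuring an assumption by the length of the list it requires is due to Balcan, Blum, and Vempala [4]. Our threshold is the analogue of a list-decoding radius for this measure. It also resembles the optimal approximation factor in agnostic density estimation, which depends on whether the output must belong to the given class [6]. Here the corresponding restriction is that the output has only $k$ clusters. Extra clusters are also known to help in incremental clustering [1].

Awasthi et al. [2] recover a single accurate clustering in the presence of outliers. They assume large clusters, and their stability condition essentially determines the outlier set. Our basic example starts from a known observation, made for mixture models by Dmitriev et al. [7]: outliers can imitate small clusters. We compute what this imitation costs every short list, and prove that no other metric costs more, up to the term $\epsilon+\epsilon/\alpha$.

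**Our results:** Throughout, $0<\nu\le1/3$. Let

$$\rho(\nu)=\nu+\nu(1-\nu)^2=2\nu-2\nu^2+\nu^3 .$$

We first show that any fixed error below $\rho(\nu)$ requires a list of length exponential in $k$ (Theorem 6). This holds on the real line, for target clusters of equal size, and for all $\alpha$ and $\epsilon$. The example also shows that for small $\nu$, a cluster size of order $\nu n$ is necessary in [5, Theorem 9], even if error $1.9\nu$ and a list of constant length are allowed (Corollary 7).

We then strengthen the example in two ways. We raise the error by $\Omega(\epsilon+\epsilon/\alpha)$, and we allow the listed clusterings to have $\lambda k$ clusters. The function $\rho$ is then replaced by an explicit function $\rho_\lambda$. For instance, $\rho_2(\nu)\approx1.057\nu$, and $\rho_\lambda(\nu)>\nu$ for every $\lambda$.

Finally, we show that these lower bounds are tight. For fixed $\lambda$ and $\delta>0$, a randomized polynomial-time algorithm lists $O(\log k)$ clusterings and achieves error $\rho_\lambda(\nu)+O(\lambda^2(\epsilon+\epsilon/\alpha))+O(\delta)$ whenever $n\ge1/\epsilon$ (Theorem 15). It needs no assumption on cluster sizes and no knowledge of $\nu$, $\alpha$, or $\epsilon$.

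## 2 The Model

An instance is a set $S$ of $n$ points with a distance $d$ that satisfies the triangle inequality. As in [5], several points may share a position. An *$\ell$-clustering* is a partition into $\ell$ possibly empty sets. The $k$-median cost of a $k$-clustering $\mathcal C$ is

$$\Phi(\mathcal C)=\sum_{i:\,C_i\neq\emptyset}\ \min_{c\in C_i}\sum_{x\in C_i}d(x,c),$$

and OPT is its minimum over all $k$-clusterings.

Let $h=(H_1,\dots,H_\ell)$ be an $\ell$-clustering, and let $\mathcal X=(X_1,\dots,X_k)$ be a family of disjoint sets, where $k\le\ell$. Their *agreement* is

$$\operatorname{agr}(h,\mathcal X)=\max_{\varphi}\sum_{i=1}^k|X_i\cap H_{\varphi(i)}|,$$

where $\varphi$ ranges over the injections from $[k]$ to $[\ell]$. Agreement is monotone in the sets $X_i$. It is also subadditive: if $X_i=Y_i\cup Z_i$ for all $i$, then $\operatorname{agr}(h,\mathcal X)\le\operatorname{agr}(h,\mathcal Y)+\operatorname{agr}(h,\mathcal Z)$.

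The *error* of $h$ for a $k$-clustering $\mathcal C$ is $1-\operatorname{agr}(h,\mathcal C)/n$. We call $h$ *$\gamma$-close* to $\mathcal C$ if its error is at most $\gamma$. For $\ell=k$ this is the distance used in [3, 5], which satisfies the triangle inequality.

**Definition 1 ([5]).** *A $k$-clustering $\mathcal C$ of $S$ is* consistent *with the $(\nu,1+\alpha,\epsilon)$-property if some $S'\subseteq S$ with $|S'|\ge(1-\nu)n$ satisfies the following. Every $k$-clustering of $S'$ of cost at most $(1+\alpha)\mathrm{OPT}(S')$ is $\epsilon$-close to the restriction of $\mathcal C$ to $S'$.*

We call the points of $S'$ *inliers* and the others *outliers*.

**Definition 2.** *Fix $\nu,\alpha,\epsilon$ and $\lambda\ge1$. The* clustering complexity *$L_\lambda(k,\gamma)$ is the least $L$, possibly infinite, such that every instance has a list of at most $L$ $\lfloor\lambda k\rfloor$-clusterings that contains a $\gamma$-close member for each consistent $k$-clustering.*

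For $\lambda=1$ this is the $(\gamma,k)$-clustering complexity of [5]. We write

$$\eta=\epsilon+\frac{\epsilon}{\alpha},\qquad f(p)=p^2(1-\lambda p),\qquad \rho_\lambda(\nu)=\nu+\nu\max_{0\le p\le1-\nu}\frac{f(p)}{1-p}. \tag{1}$$

Then $\rho_1=\rho$, and $\rho_\lambda(\nu)\le\rho(1/3)=13/27$. For $\lambda=2$ the maximum is attained at $p=(7-\sqrt{17})/8$, which gives $\rho_2(\nu)=\frac{87-17\sqrt{17}}{16}\,\nu$. Our main result is the following.

**Theorem 3.** *Fix $\lambda\ge1$, $0<\nu\le1/3$, and $\alpha,\epsilon,\gamma>0$ with $\eta\le1$. As $k\to\infty$:*

*(a) If $\gamma<\rho_\lambda(\nu)+\eta/432$, then $L_\lambda(k,\gamma)\ge2^{\Omega(k)}$.*

*(b) If $\gamma>\rho_\lambda(\nu)+3060\lambda^2\eta$, then $L_\lambda(k,\gamma)=O(\log k)$, and such a list can be found in randomized polynomial time.*

*The implied constants depend on the fixed parameters, but not on $n$ or $k$.*

We write $\log$ for the binary logarithm. We use the following standard form of Azuma's inequality (see [10]). Let $F$ be a function of independent uniformly random permutations. Suppose that $F$ is determined by the entries in $r$ fixed positions, and that exchanging two entries of one permutation changes $F$ by at most $c$. Then

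$$\Pr[F\ge\mathbb EF+t]\le e^{-t^2/(2c^2r)}\qquad\text{and}\qquad\Pr[F\le\mathbb EF-t]\le e^{-t^2/(2c^2r)}. \tag{2}$$

## 3 k-Median based Clustering: Lower Bounds

Section 3.1 contains two probabilistic lemmas. We use them for the basic example in Section 3.2 and for Theorem 3(a) in Section 3.3.

**Main Ideas of the Construction:** An *atom* is a set of points at one position. Take $N\approx k/(1-\nu)$ atoms of equal size. Any $k$ of them can be the inliers. A $k$-clustering can accommodate all $N$ atoms by merging $\nu N$ pairs. A merge misclassifies an atom of inliers only if both merged atoms are inliers, and for a random choice of inliers this has probability about $(1-\nu)^2$. The error is thus $\nu(1-\nu)^2$ on the inliers, plus $\nu$ on the outliers. We show that no other clustering does noticeably better, except with exponentially small probability.

### 3.1 Key Lemmas

**Lemma 4.** *Let $2\le k\le\ell\le N$ with $k<N$, and let $p=k/N$. Let $K_1,\dots,K_N$ be disjoint subsets of $S$ of size $m$, and let $U$ be a uniformly random $k$-subset of $[N]$. For every $\ell$-clustering $h$ and every $\delta>0$,*

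$$\Pr\Big[\operatorname{agr}\big(h,(K_i)_{i\in U}\big)\ge m\big(k-p^2(N-\ell)+1+\delta N\big)\Big]\le\exp\Big(-\frac{\delta^2N}{2(1-p)}\Big).$$

*Proof.* Put $y_{ig}=|K_i\cap H_g|/m$. The agreement is at most $mF(U)$, where

$$F(U)=\sum_{g=1}^\ell\max_{i\in U}y_{ig}.$$

Let $\theta(s)$ be the probability that $U$ meets a given $s$-subset of $[N]$. The increment $\theta(s+1)-\theta(s)$ is the probability that $U$ contains one given element and avoids $s$ others. It is nonincreasing in $s$, so $\theta$ is concave.

Let $\pi=\frac{k(k-1)}{N(N-1)}$. Then $\theta(1)=p$ and $\theta(2)=2p-\pi$. By concavity, $\theta(s)\le\pi+(p-\pi)s$ for every integer $0\le s\le N$. Hence

$$\mathbb E\max_{i\in U}y_{ig}=\int_0^1\theta\big(|\{i:y_{ig}>z\}|\big)\,dz\le\pi+(p-\pi)\sum_iy_{ig}.$$

We sum over $g$ and use $\sum_{i,g}y_{ig}=N$ and $\pi\ge p^2-1/N$. This gives

$$\mathbb EF\le k-\pi(N-\ell)\le k-p^2(N-\ell)+1 .$$

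Since $\sum_gy_{ig}=1$, replacing one element of $U$ changes $F$ by at most 1. Moreover, $F$ is determined by the $(1-p)N$ elements outside $U$. The lemma follows from (2). □

**Lemma 5.** *Let $n$ be sufficiently large in terms of $k$, $\ell$, and $L$. For every list of at most $L$ $\ell$-clusterings and every $O\subseteq S$, there is a partition $\mathcal O$ of $O$ into $k$ parts, with sizes differing by at most one, such that $\operatorname{agr}(h,\mathcal O)\le2n/k$ for all $h$ in the list.*

*Proof.* Fix the part sizes and choose the partition uniformly at random. For a fixed $h$ and a fixed injection, the number of matched points has mean at most $n/k+1$. Exchanging two points changes it by at most 2. By (2), it exceeds $2n/k$ with probability at most $\exp(-(n/k-1)^2/(8n))$. This tends to 0 as $n$ grows, and there are at most $L\ell^k$ choices of $h$ and the injection. □

### 3.2 Target Clusters of Equal Size

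**Theorem 6.** *Let $0<\nu\le1/3$, $k\ge1/\nu$, and $\delta>0$. There is an instance on the real line with the following property. For every list of fewer than $\exp(\delta^2k/(2\nu))$ $k$-clusterings, there is a target for which every member of the list has error greater than $\rho(\nu)-\delta-5/k$. This target has $k$ clusters of size exactly $n/k$, and it is consistent for all $\alpha>0$ and $\epsilon\ge0$.*

*Proof.* Let $N=\lfloor k/(1-\nu)\rfloor$ and $\nu'=1-k/N$. Then $N>k$ and $\nu-1/k\le\nu'\le\nu$. Place an atom $K_i$ of size $m$ at each position $i\in[N]$, where $m$ is a multiple of $k$ large enough for Lemma 5.

Given a list, apply Lemma 4 with $\ell=k$. By a union bound, there is a $k$-set $U$ such that every $h$ in the list satisfies

$$\operatorname{agr}\big(h,(K_i)_{i\in U}\big)<\big(1-\rho(\nu')+1/N+\delta\big)n .$$

Let $S'=\bigcup_{i\in U}K_i$. Partition $S\setminus S'$ by Lemma 5, and form the target by adding one part to each atom of $S'$. All its clusters have size $n/k$. We have $\mathrm{OPT}(S')=0$, and the partition into atoms is the only $k$-clustering of $S'$ of cost 0. So the target is consistent.

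By subadditivity, every member of the list has error greater than $\rho(\nu')-\delta-3/k$. The derivative of $\rho$ is at most 2, so $\rho(\nu')\ge\rho(\nu)-2/k$. □

Taking $\delta=\nu/25$ shows how fast the list must grow once the clusters are small compared with the number of outliers.

**Corollary 7.** *Let $\nu\le1/100$ and $c=\nu k\ge125$. Even for targets whose clusters all have size $\nu n/c$, error $1.9\nu$ can require a list of $e^{c/1250}$ $k$-clusterings.*

### 3.3 The General Case

We add two ingredients to the example. Filler atoms let us concentrate the outliers on part of the instance, which is the harder case when extra clusters are allowed. A set $Q$ with many candidate medians contributes the term $\eta$, because deleting a few candidates decides how $Q$ must be split. The distances on $Q$ follow the usual encoding of covering problems as $k$-median instances [9].

*Proof of Theorem 3(a).* Let $p$ attain the maximum in (1). Then $f(p)>0$, so $0<p<1/\lambda$. Set

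$$q=\begin{cases}\epsilon/(2\alpha)&\text{if }\alpha\le1/3,\\ \epsilon/2&\text{if }\alpha>1/3,\end{cases}\qquad\qquad\beta=\frac{(1-q)\nu}{1-p}.$$

We have $\eta/8\le q\le1/2$ and $\beta\le1-q$. Choose $\delta>0$ with $\gamma<\rho_\lambda(\nu)+q/54-\delta$. For large $k$, put

$$\ell=\lfloor\lambda k\rfloor,\quad k_0=\lceil\sqrt k\rceil,\quad k'=k-k_0-2,\quad N=\lceil k'/p\rceil,\quad L=\lfloor e^{\delta^2k/3}\rfloor,\quad T=Lk^2 .$$

Then $k'/N\to p$ and $\ell/N\to\lambda p<1$. We take $n$ sufficiently large in terms of all these numbers, and $o(1)$ refers to $k\to\infty$. We show that no list of length $L$ achieves error $\gamma$.

*The instance.* Let $n_0=n-2T-k_0$. The instance consists of:

- $N$ atoms $K_1,\dots,K_N$ of size $m=\lfloor\beta n_0/N\rfloor$;
- a set $Q$ of points labeled by vectors in $\{0,1\}^T$, with $\lfloor qn_0/2^T\rfloor$ points for each vector;
- $2T$ *candidates* $z_{ja}$, for $j\in[T]$ and $a\in\{0,1\}$;
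- $k_0$ nonempty *filler* atoms, which share the remaining points as evenly as possible.

Let $Q_{ja}$ be the half of $Q$ whose labels have $j$-th coordinate $a$. Each atom is a *block*, and $Q$ together with the candidates forms one more block. In that block, $z_{ja}$ has distance 1 from the points of $Q_{ja}$, and all other pairs have distance 2. Points in different blocks have distance $2(1+\alpha)n$. The triangle inequality holds.

*The target.* Consider a list of $L$ $\ell$-clusterings. Apply Lemma 4 with $k'$ in place of $k$. Since $N\ge\ell\ge k$, a union bound gives a $k'$-set $U$ such that every $h$ in the list satisfies

$$\operatorname{agr}\big(h,(K_i)_{i\in U}\big)\le\big(\beta(p-f(p))+\delta+o(1)\big)n. \tag{3}$$

For a cluster $H$, let $\Delta_j(H)=|H\cap Q_{j0}|-|H\cap Q_{j1}|$. The $T$ coordinate sign functions are orthogonal on $Q$, so Bessel's inequality gives $\sum_j\Delta_j(H)^2\le|H\cap Q|\,|Q|$. The sum of these bounds over all clusters of all members of the list is $L|Q|^2$. Hence some $j$ has $|\Delta_j(H)|\le|Q|/k$ for all these clusters. For this $j$ we have $|H\cap Q_{ja}|\le|H\cap Q|/2+|Q|/(2k)$, so every $h$ in the list satisfies

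$$\operatorname{agr}\big(h,(Q_{j0},Q_{j1})\big)\le|Q|/2+|Q|/k. \tag{4}$$

Let $S'$ be the union of the following $k$ sets: the atoms $K_i$ with $i\in U$, the filler atoms, $Q_{j0}\cup\{z_{j0}\}$, and $Q_{j1}\cup\{z_{j1}\}$. The target is obtained by distributing $S\setminus S'$ among these sets according to Lemma 5.

*Consistency.* The number of outliers is $((1-p)\beta+o(1))n=((1-q)\nu+o(1))n$, which is at most $\nu n$ for large $k$. In particular, $|S'|\ge2n/3$.

On $S'$ the target costs at most $|Q|$. It therefore suffices to consider a $k$-clustering of $S'$ of cost at most $(1+\alpha)|Q|$. None of its clusters meets two blocks. Since $S'$ meets $k-1$ blocks, at most one block is split, and only into two clusters.

If $\alpha>1/3$, we use only that this clustering agrees with the target on all unsplit atoms. Every atom has size $o(n)$. So the number of disagreements is at most $(\epsilon/2+o(1))n\le\epsilon|S'|$.

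If $\alpha\le1/3$, suppose that $z_{ja}$ is not a median for some $a$. Apart from at most two medians, every point of $Q_{ja}$ then pays 2 and every other point of $Q$ pays at least 1. The cost is at least $\frac32|Q|-4>(1+\alpha)|Q|$, a contradiction. So both $z_{j0}$ and $z_{j1}$ are medians, and no atom is split. The cost equals $|Q|$ plus the number of points of $Q$ assigned to the wrong median. This number is at most $\alpha|Q|\le\epsilon n/2\le\epsilon|S'|$.

*The error.* Count all filler points and candidates as correct. By (3), (4), Lemma 5, and subadditivity, every member of the list has error at least

$$\beta\big(1-p+f(p)\big)+\frac q2-\delta-o(1)=(1-q)\rho_\lambda(\nu)+\frac q2-\delta-o(1).$$

Since $\rho_\lambda(\nu)\le13/27$, this is at least $\rho_\lambda(\nu)+q/54-\delta-o(1)$, which exceeds $\gamma$ for large $k$. □

## 4 k-Median based Clustering: A Matching Upper Bound

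We now show that atoms of equal size are essentially the worst case. In Section 4.1 we cut an arbitrary instance into pieces that behave like atoms. In Section 4.2 we merge pieces of similar size at random. Both steps must preserve the exact dependence on $\nu$, and we control them with a single linear inequality. Throughout this section, $0<\delta<1$.

### 4.1 Key Properties of Consistent Clusterings

**Definition 8.** *A* $(\sigma,\kappa)$-skeleton *is a family of $k$ disjoint, possibly empty sets $X_1,\dots,X_k$, called* cores, *such that distances within a core are at most $\sigma$ and distances between cores exceed $\kappa\sigma$. Its* size *is $\sum_i|X_i|$. It is* contained in *a family $(C_1,\dots,C_k)$ if $X_i\subseteq C_i$ for all $i$.*

The next lemma is a variant of the analysis of good and bad points in [3].

**Lemma 9.** *Let $\epsilon n\ge1$ and $\kappa\ge1$. Every consistent clustering contains, for some $\sigma\ge0$, a $(\sigma,\kappa)$-skeleton of size at least $(1-\nu-6(\kappa+1)\eta)n$.*

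*Proof.* Let $\mathcal C^*$ be an optimal clustering of the inlier set $S'$, with medians $c_i$. Put $t=\lfloor2\epsilon|S'|\rfloor+1\le3\epsilon n$ and $R=\alpha\,\mathrm{OPT}(S')/t$. Scan the nonempty clusters from largest to smallest. Accept a cluster if its median is at distance more than $R$ from all medians accepted so far.

We claim that the rejected clusters contain fewer than $t$ points. Each rejected cluster has an accepted partner that is at least as large and whose median is within distance $R$ of its own. If the claim fails, move $t$ points from rejected clusters to their partners, moving a median only after the rest of its cluster. The cost grows by at most $tR=\alpha\,\mathrm{OPT}(S')$. Each new cluster $H_i$ meets $C_i^*$ at least as much as it meets any other optimal cluster. So the agreement with $\mathcal C^*$ is $|S'|-t<(1-2\epsilon)|S'|$. This is impossible, because both clusterings are $\epsilon$-close to the target.

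Let $\sigma=R/(\kappa+1)$. In each accepted cluster, keep the points within distance $\sigma/2$ of the median. These sets have diameter at most $\sigma$, and distances between them exceed $R-\sigma=\kappa\sigma$. By Markov's inequality we discard at most $2(\kappa+1)t/\alpha\le6(\kappa+1)\epsilon n/\alpha$ points, and none if $\mathrm{OPT}(S')=0$.

Finally, discard the at most $\epsilon n$ points on which $\mathcal C^*$ and the target disagree. In total we lose at most $(3\epsilon+6(\kappa+1)\epsilon/\alpha)n$ points of $S'$. □

The scale $\sigma$ depends on the target. We show that few scales need to be tried, using the familiar device of telescoping logarithms of ball sizes (see, e.g., [8]).

**Lemma 10.** *We can efficiently compute a set $\mathcal T$ of at most $1+\delta^{-1}\log(k/\delta)$ numbers with the following property. Every $(\sigma,4\kappa)$-skeleton contains a $(\tau,\kappa)$-skeleton, with $\tau\in\mathcal T$, that omits at most $3\delta n$ of its points.*

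*Proof.* Let $\operatorname{ball}(x,r)=\{y\in S:d(x,y)\le r\}$ and

$$\Psi(r)=\frac1n\sum_{x\in S}\log\max\{|\operatorname{ball}(x,r)|,\ \delta n/k\}.$$

This is a nondecreasing, right-continuous step function whose total increase is at most $\log(k/\delta)$. For $j=0,1,\dots$, let $r_j$ be the least $r\ge0$ with $\Psi(r)\ge\Psi(0)+j\delta$, as long as one exists. Let $\mathcal T$ consist of the numbers $2r_j$.

Given a skeleton, let $j$ be the largest index with $r_j\le2\sigma$. Put $r=r_j$ and $\tau=2r$. Then $\Psi(2\sigma)-\Psi(r)<\delta$, and distances between cores exceed $4\kappa\sigma\ge\kappa\tau$. If $r>\sigma$ we are done, so assume $r\le\sigma$.

Delete the cores with fewer than $2\delta n/k$ points. Then delete each remaining point $x$ with $|\operatorname{ball}(x,r)|\le\frac12|\operatorname{ball}(x,2\sigma)|$. The summand of such a point grows by at least 1 between $r$ and $2\sigma$, so there are fewer than $\delta n$ of them.

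Let $x$ and $y$ be surviving points of one core. Both $\operatorname{ball}(x,r)$ and $\operatorname{ball}(y,r)$ lie in $\operatorname{ball}(x,2\sigma)\cap\operatorname{ball}(y,2\sigma)$, and each contains more than half of this set. So they intersect, and $d(x,y)\le\tau$. □

As in [3, 5], let $G_\tau$ be the graph that joins points at distance at most $\tau$. Paths of outliers may connect different cores in $G_\tau$. We break these paths by deleting a set that is mostly bad for every target at once.

**Lemma 11.** *Given $\tau\ge0$ and an integer $M\ge2$, we can efficiently compute a set $Z\subseteq S$ and a partition of $S\setminus Z$ into* pieces *such that every $(\tau,4M)$-skeleton satisfies:*

*(i) at most $|Z|/M$ points of $Z$ belong to cores;*

*(ii) each nonempty $X_i\setminus Z$ lies in one piece, and no piece meets two cores.*

*Proof.* Start with $Z=\emptyset$. Suppose that a path in $G_\tau-Z$ leads from a point $x_0$ to a point at distance more than $4M\tau$ from $x_0$. For $1\le j<M$, let $x_j$ be the first point on the path with $d(x_0,x_j)>(2j-1)\tau$. Then $d(x_0,x_j)\le2j\tau$. By the triangle inequality, all distances among $x_0,\dots,x_{M-1}$ lie in $(\tau,4M\tau]$. No two points of a skeleton have such a distance, so at most one of these $M$ points lies in a core. Add all $M$ points to $Z$ and repeat. This gives (i).

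When no such path remains, let the pieces be the components of $G_\tau-Z$. They have diameter at most $4M\tau$, and every core is a clique of $G_\tau$. This gives (ii). □

### 4.2 Merging the Pieces

There may be more pieces than we are allowed clusters. We will show that if the pieces contain $n_1$ points, $y$ of which lie in cores, then we can classify about $Ay-Bn_1$ points correctly. The coefficients come from a tangent of $f$.

**Lemma 12.** *For $0<\nu\le1/3$ and $\lambda\ge1$ there are $A\in[1,2]$ and $B\in[\frac4{27\lambda^2},1]$ with*

$$A-B\le1\qquad\text{and}\qquad A(1-\nu)-B=1-\rho_\lambda(\nu),$$

*such that $\Lambda(s)=s-(As-B)$ satisfies $\Lambda\ge f$ on $[0,1]$ and $\Lambda\ge\frac4{27\lambda^2}$ on $[0,\frac2{3\lambda}]$.*

*Proof.* Let $s_0=2/(3\lambda)$, so $f(s_0)=4/(27\lambda^2)$. The function $f$ is increasing on $[0,s_0]$, and it is decreasing and concave on $[s_0,1]$. Let $p$ attain the maximum in (1). Since $s_0\le1-\nu$ and $f(s)/(1-s)$ is strictly increasing on $[0,s_0]$, we have $s_0\le p<1/\lambda$.

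Let $\Lambda$ be the tangent of $f$ at $p$. That is, set

$$A=1+p(3\lambda p-2)\in[1,2],\qquad B=p^2(2\lambda p-1)\le1.$$

By concavity, $\Lambda\ge f$ on $[s_0,1]$. Since $\Lambda$ is nonincreasing, $\Lambda\ge f(s_0)\ge f$ on $[0,s_0]$. In particular, $B=\Lambda(0)\ge f(s_0)$.

The derivative of $f(s)/(1-s)$ at $p$ equals $\Lambda(1)/(1-p)^2$. It is nonnegative, so $A-B=1-\Lambda(1)\le1$. Moreover, either $p=1-\nu$ or $\Lambda(1)=0$. In both cases $\Lambda(1-\nu)=\nu f(p)/(1-p)=\rho_\lambda(\nu)-\nu$, which is the required identity. □

For each $N\le n$, draw $D=\lceil8/\delta^2\rceil$ independent random permutations of $[N]$. For $g\ge1$, cutting a permutation into $g$ intervals of lengths as equal as possible partitions $[N]$ into $g$ *groups*. We thus have $D$ partitions for each pair $(N,g)$.

**Lemma 13.** *With probability at least $0.9$, the following holds for all $0<\nu\le1/3$, all $N$ and $g$, and all $U\subseteq[N]$ with $\lambda|U|\le g$. The number of groups that meet $U$, averaged over the $D$ partitions, is at least $A|U|-(B+\delta)N$.*

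*Proof.* If $g\ge N$, then $|U|$ groups meet $U$, and the claim follows from $A-1\le B$. So let $g<N$ and $s=|U|/N$. Let $P$ be the number of pairs of elements that share a group.

The number of groups meeting $U$ is at least $|U|$ minus the number of pairs of $U$ that share a group. Its expectation is therefore at least $|U|-s^2P$. We show that $s^2P\le N\Lambda(s)$, so that the expectation is at least $A|U|-BN$.

If $g\ge N/2$, the groups have size 1 or 2. Then $P=N-g\le N(1-\lambda s)$, and $s^2P\le Nf(s)\le N\Lambda(s)$.

Otherwise let $u=g/N<1/2$. The group sizes have mean $1/u$ and variance at most $1/4$. Hence $P\le\frac{uN}2\big(\frac1{u^2}-\frac1u+\frac14\big)$. Since $s\le u/\lambda<2/(3\lambda)$,

$$s^2P\le\frac N{\lambda^2}\Big(\frac{u(1-u)}2+\frac{u^3}8\Big)\le\frac{9N}{64\lambda^2}<\frac{4N}{27\lambda^2}\le N\Lambda(s).$$

Exchanging two entries of a permutation changes the number of groups meeting $U$ by at most 1. By (2), the average falls more than $\delta N$ below its expectation with probability at most $e^{-\delta^2ND/2}\le e^{-4N}$. This event does not depend on $\nu$. A union bound over $N$, $g<N$, and $U$ gives failure probability at most $\sum_{N\ge1}N2^Ne^{-4N}<0.1$. □

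**Lemma 14.** *Assume the conclusion of Lemma 13. Given disjoint pieces of total size $n_1\le n$, we can efficiently list $O_{\lambda,\delta}(1)$ $\lfloor\lambda k\rfloor$-clusterings with the following property. Let $\mathcal Y=(Y_1,\dots,Y_k)$ be any family whose nonempty members are subsets of distinct pieces. Then some listed $h$ satisfies*

$$\operatorname{agr}(h,\mathcal Y)\ge A\sum_i|Y_i|-Bn_1-7\delta n .$$

*Proof.* For the analysis, let $y(K)=|K\cap\bigcup_iY_i|$ for each piece $K$. Since $0\le A-1\le B$,

$$y(K)\ge Ay(K)-B|K|. \tag{5}$$

Call a piece *light* if it has fewer than $\delta n/k$ points, and *heavy* if it has more than $n/(\delta k)$. The light pieces have total $y$-value at most $\delta n$, and there are at most $\delta k$ heavy pieces. Divide the other pieces into $J=\lfloor\log_{1+\delta}\delta^{-2}\rfloor+1$ classes. Class $j$ consists of those with size in $(\mu_j/(1+\delta),\mu_j]$, where $\mu_j=(1+\delta)^{1-j}n/(\delta k)$. Let $N_j$ be their number.

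Suppose first that $k<J/\delta$. There are at most $k/\delta<J/\delta^2$ pieces that are not light. For each choice of at most $k$ of them, list a clustering that puts the chosen pieces into distinct clusters. One of these clusterings has agreement at least $\sum_i|Y_i|-\delta n$, which suffices by (5).

*The list.* Now let $k\ge J/\delta$, and put $v=\lfloor\delta k/J\rfloor\ge\delta k/(2J)$. Consider every vector $(g_1,\dots,g_J)$ of positive multiples of $v$ with sum at most $(\lambda+\delta)k$, and every $t\in[D]$. Merge the pieces of class $j$ into $g_j$ groups according to the $t$-th partition for $(N_j,g_j)$. Make each heavy piece a group of its own. Use the $\lfloor\lambda k\rfloor$ groups with the most points as clusters (all groups, if there are fewer), and assign the remaining points arbitrarily. The list has length at most $D\,(2J(\lambda+1)/\delta)^J$.

*The analysis.* There are at most $\lfloor\lambda k\rfloor+3\delta k$ groups, so the unused groups contain at most $3\delta n$ points. Match each used group to the largest $Y_i$ inside it. This shows

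$$\operatorname{agr}(h,\mathcal Y)\ge\sum_{\text{groups }\Gamma}\ \max_{K\in\Gamma}y(K)-3\delta n, \tag{6}$$

where empty groups contribute 0.

Let $k_j$ be the number of pieces of class $j$ with $y(K)>0$. Let $g_j$ be the least positive multiple of $v$ that is at least $\lambda k_j$. Then $\sum_jg_j\le\lambda k+Jv\le(\lambda+\delta)k$, so this vector is among those considered.

For $z\ge0$, let $U_z$ be the set of pieces of class $j$ with $y(K)>z$. Note that $\lambda|U_z|\le g_j$. The contribution of class $j$ to the sum in (6) is the integral, over $z\in[0,\mu_j]$, of the number of groups meeting $U_z$. By Lemma 13, its average over $t$ is at least

$$A\sum_{K\text{ in class }j}y(K)-(B+\delta)N_j\mu_j\ \ge\sum_{K\text{ in class }j}\big(Ay(K)-(B+3\delta)|K|\big).$$

Here we used $\mu_j\le(1+\delta)|K|$ and $B\le1$.

By (5), each heavy piece contributes at least $Ay(K)-B|K|$. Also by (5), the sum of $Ay(K)-B|K|$ over the light pieces is at most $\delta n$. Substituting these bounds into (6) proves the claim on average over $t$, and hence for some $t$. □

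### 4.3 Target Clusters of Arbitrary Size

---

**Algorithm 1** Agnostic $k$-median

**Input:** $(S,d)$, $k$, $\lambda$, $\delta$.

**Step 1** Set $M=\lceil14\lambda^2\rceil$ and draw the permutations of Lemma 13.

**Step 2** Compute the set $\mathcal T$ of Lemma 10.

**Step 3** For each $\tau\in\mathcal T$, compute the pieces of Lemma 11 and apply Lemma 14 to them.

**Output:** All clusterings produced in Step 3.

---

**Theorem 15.** *Fix $\lambda\ge1$ and $0<\delta<1$. For $k\ge2$, Algorithm 1 runs in polynomial time and outputs $O(\log k)$ clusterings with $\lfloor\lambda k\rfloor$ clusters each. With probability at least $0.9$, the following holds simultaneously for all $0<\nu\le1/3$, $\alpha>0$, and $\epsilon\ge1/n$. For every clustering consistent with the $(\nu,1+\alpha,\epsilon)$-property, some member of the list has error at most*

$$\rho_\lambda(\nu)+3060\lambda^2\eta+13\delta .$$

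*Proof.* The list length and running time follow from Lemmas 10, 11, and 14. Assume the conclusion of Lemma 13, and let $\mathcal C$ be consistent. Apply Lemma 9 with $\kappa=16M$, and then Lemma 10. For some $\tau\in\mathcal T$, the clustering $\mathcal C$ contains a $(\tau,4M)$-skeleton $(X_1,\dots,X_k)$ of size

$$x\ge(1-\nu-102M\eta-3\delta)n .$$

Let $Z$ be the set deleted at this scale. By Lemma 11, we can apply Lemma 14 with $Y_i=X_i\setminus Z$ and $n_1=n-|Z|$. So some listed $h$ satisfies

$$\operatorname{agr}(h,\mathcal C)\ge A\Big(x-\frac{|Z|}M\Big)-B(n-|Z|)-7\delta n\ge Ax-Bn-7\delta n .$$

The second inequality holds because $A/B\le13.5\lambda^2\le M$. Thus deleting $Z$ costs nothing in the bound.

By Lemma 12, the right-hand side is at least $(1-\rho_\lambda(\nu)-204M\eta-13\delta)n$. The theorem follows since $M\le15\lambda^2$. □

*Proof of Theorem 3(b).* If $n\ge1/\epsilon$, use Theorem 15 with a sufficiently small $\delta$. Otherwise $S$ has a bounded number of partitions, and we list all those with at most $k$ parts. □

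The same tools show that exponential growth is the correct order below the threshold, as long as the error stays sufficiently above $\nu$.

**Proposition 16.** *With the parameters fixed as in Theorem 3, if $\nu+307\sqrt\eta<\gamma<\rho_\lambda(\nu)$, then $L_\lambda(k,\gamma)=2^{\Theta(k)}$.*

*Proof.* The lower bound is Theorem 3(a). For the upper bound we may again assume $n\ge1/\epsilon$. Take $M=\lceil2/\sqrt\eta\rceil\le3/\sqrt\eta$. For each $\tau\in\mathcal T$, compute the pieces of Lemma 11. For each choice of at most $k$ pieces of size at least $\delta n/k$, list a clustering that puts them into distinct clusters. The list has length at most $|\mathcal T|\,2^{k/\delta}$. By Lemmas 9–11, it achieves error

$$\nu+102M\eta+3\delta+1/M+\delta\le\nu+307\sqrt\eta+4\delta ,$$

which is below $\gamma$ for small $\delta$. □

## 5 Discussion and Open Questions

The guarantee $\nu+\epsilon$ for large clusters in [5] does not extend to clusters of arbitrary size, even with lists of subexponential length and unlimited computation. For $\nu\le1/3$ and $\eta\to0$, the best possible error is $\nu+\nu(1-\nu)^2$. The second term is incurred on inliers, and it is due to the limit on the number of output clusters. By (1), allowing $\lambda k$ clusters reduces it to $(\frac4{27}+o(1))\nu/\lambda^2$ as $\lambda$ grows.

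Theorem 6 also holds for $k$-means, since its inliers have optimal cost 0. The upper bound uses the objective only through Lemma 9, so it applies to any assumption that provides large skeletons.

**Open Questions:** Our results do not determine the threshold for $\nu>1/3$. The list of Theorem 15 is logarithmic in $k$, but our bound on its length is exponential in a polynomial of $1/\delta$. Can the threshold be approached with length polynomial in $1/\delta$? It would also be interesting to find the exact exponential rate in Proposition 16 as a function of $\gamma$, and the correct constant in front of $\eta$ in Theorem 3.
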